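# The Large Sieve for Separated Intervals, and Recovery of a Train of Events from Low-Cut Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a union of intervals of length $a$ whose centers are at least $\delta>a$ apart. We bound the concentration on $T$ of functions bandlimited to $[-\pi\Omega,\pi\Omega]$. In $L_2$ the bound is the top eigenvalue of a Dirichlet kernel of order $\Omega\delta+1$. It is below 1 at every density $a/\delta<1$, and it reduces to Selberg's large sieve as $a\to0$. In $L_1$, less than half of the norm lies on $T$ if $(\Omega+2/\delta)a<1$. Under this condition, $L_1$ minimization recovers any integrable signal supported on an unknown $T$ from its high frequencies. Both results are best possible whenever $\Omega\delta$ is an integer.

**Key Words and Phrases.** Large Sieve. Logvinenko–Sereda Inequality. Logan's Phenomenon. Prolate Matrix. Hilbert's Inequality. Bounded Analytic Functions.

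## 1 Introduction

Reflection seismograms lack the lowest frequencies. *Donoho and Stark* [5] asked when this band can be restored from the knowledge that the signal is sparse. They had in mind an unending succession of short events, whose support has infinite measure. They reduced the question to bounding the part of a bandlimited function's norm that can lie on such a support. They obtained bounds from the large sieve and asked how far these could be pushed.

We study this question for separated events. Call $T$ an *$(a,\delta)$-train* if
$$T=\bigcup_k T_k,\qquad T_k=[t_k-a/2,\,t_k+a/2],\qquad |t_j-t_k|\ge\delta>a>0\quad(j\ne k).$$
The arrival times $t_k$ are otherwise arbitrary. For $\Omega>0$, let $B_p(\pi\Omega)$ be the $L_p$ functions with spectrum in $W=[-\pi\Omega,\pi\Omega]$, and put
$$\lambda(T,\Omega)=\sup_{0\ne f\in B_2(\pi\Omega)}\frac{\int_T|f|^2}{\int|f|^2}.$$

*Donoho and Logan* [4] proved that $\lambda(T,\Omega)\le(\Omega+1/\delta)a$. This says nothing once an event lasts a Nyquist interval $1/\Omega$. For longer events one has the Logvinenko–Sereda theorem. In the form due to *Kovrijkine* [11], it gives $1-\lambda\ge((1-a/\delta)/C)^{C(\Omega\delta+1)}$ with an absolute constant $C$. Both bounds hold for every set with mass at most $a$ in each window of length $\delta$.

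Exact answers are known for related problems. *Abreu and Speckbacher* [1] treat sets of prescribed total measure, on the line and on the circle. *Baernstein* [3] and *Fryntov* [7] treat a sup-norm problem for subharmonic functions, in which periodic sets are extremal.

For real $N\ge1$ and $0<\rho<1$, let $\Lambda(N,\rho)$ be the largest eigenvalue of the kernel
$$\frac{\sin\pi N(x-y)}{\sin\pi(x-y)}\qquad\text{on }L_2[-\rho/2,\rho/2].$$
For integer $N$ it is the largest eigenvalue of the $N\times N$ prolate matrix of *Slepian* [17]. Section 2 proves the following. *Every $(a,\delta)$-train satisfies*
$$\lambda(T,\Omega)\le\Lambda(\Omega\delta+1,\,a/\delta),$$
*and no smaller constant is possible when $\Omega\delta$ is an integer.* For these bandwidths, this determines the Logvinenko–Sereda constant for complements of trains at every density.

Section 3 concerns the phenomenon of *Logan* [12], perfect recovery by $L_1$ minimization. The sufficient condition in [4] requires $\Omega a<1/\pi$. *Husain and Littmann* [10] obtained the condition $(\Omega+2/\delta)a<2/5$ when $\Omega\delta\ge4$. These results also apply to general sets. *For trains, we show that recovery is perfect when $(\Omega+2/\delta)a<1$, and that the constant 1 is best possible when $\Omega\delta$ is an integer.*

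Section 4 gives the version for trigonometric polynomials. Section 5 describes what we have not proved.

The usual large sieve bounds are linear in the measure of the events, so a different method is needed. For equally spaced events we construct a partition of unity out of bounded analytic functions. We then move the events apart and carry the moduli of these functions along. Their arguments change, but only in a favorable direction.

We write $H^p$ for the Hardy spaces of the upper half-plane and use their standard theory [8]. The projection of $L_2$ onto $H^2$ is $P_+$, and $\tilde v$ is the conjugate function of $v$. In all proofs we rescale so that $\delta=1$, and we put
$$\rho=a,\qquad I=[-\rho/2,\rho/2],\qquad N=\Omega+1.$$

## 2 Concentration in $L_2$ Norm

Suppose that $s\in L_2$ is supported in $T$ and that we observe $(1-P_W)s+\nu$. Here $P_W$ is the bandlimiting operator and $\nu$ is noise. Since $\|(1-P_W)s\|^2\ge(1-\lambda(T,\Omega))\|s\|^2$, stability of recovery is governed by the distance from $\lambda(T,\Omega)$ to 1.

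**Theorem 1** *If $T$ is an $(a,\delta)$-train, then*
$$\lambda(T,\Omega)\le\Lambda(\Omega\delta+1,\,a/\delta).\tag{1}$$
*If $\Omega\delta$ is an integer, the right side is the supremum of the left over all $(a,\delta)$-trains.*

We first record a formula for $\Lambda$. Let $\Pi$ project functions of period 1 onto their nonnegative frequencies. The kernel of $2\Pi-1$ is $1+i\cot\pi(x-y)$. Let $f$ be real and supported in $I$, and let $g$ be the periodic extension of $e^{i\pi\Omega x}f$. With norms taken over one period,
$$\iint\frac{\sin\pi N(x-y)}{\sin\pi(x-y)}f(x)f(y)\,dx\,dy=2\|\Pi g\|^2-\|f\|^2.\tag{2}$$
A nonzero function in the range of $\Pi$ cannot vanish on an arc, so $\Lambda<1$. If $N\rho<1$, the kernel lies between 0 and $N$, so $\Lambda\le N\rho$. Thus (1) contains the Donoho–Logan bound for trains. Also, $\Lambda$ is continuous in $N$ and nondecreasing in $\rho$.

**Corollary 2** *If the train $T$ is known, the least squares estimate $\tilde s$ supported in $T$ satisfies*
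$$\|s-\tilde s\|\le\bigl(1-\Lambda(\Omega\delta+1,a/\delta)\bigr)^{-1/2}\|\nu\|.$$
*For integer $\Omega\delta$ this is the exact worst-case noise amplification.*

For fixed $\rho$ and large integer $N$, the quantity $1-\Lambda(N,\rho)$ has order $\sqrt N\tan^{2N}(\pi(1-\rho)/4)$; see [17].

We deduce Theorem 1 from a more general inequality. Let $T$ be a finite train. A *phase* is a real function $\alpha$ that is analytic in a neighborhood of each $T_k$, with no relation required between different events. Put
$$Q_\alpha(f)=\iint_{T\times T}\frac{\sin(\alpha(x)-\alpha(y))}{\pi(x-y)}f(x)\overline{f(y)}\,dx\,dy=\|P_+(e^{i\alpha}f)\|^2-\|P_+(e^{-i\alpha}f)\|^2.\tag{3}$$
Let $\lambda(\alpha)$ be the supremum of $Q_\alpha$ on the unit sphere of $L_2(T)$. The kernel is real and symmetric, so real $f$ suffice. For such $f$,
$$Q_\alpha(f)=2\|P_+(e^{i\alpha}f)\|^2-\|f\|^2.\tag{4}$$

**Theorem 3** *If $T$ is a finite $(a,\delta)$-train and $\alpha$ is a phase with $0\le\alpha'\le\pi\Omega$ on $T$, then $\lambda(\alpha)\le\Lambda(\Omega\delta+1,a/\delta)$.*

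**Proof of Theorem 1.** For $\alpha=\pi\Omega x$, the kernel in (3) is that of $P_W$. So Theorem 3 gives (1) for finite trains, and monotone convergence gives it for all trains.

For sharpness, let $S$ be a nonzero trigonometric sum with frequencies in $W$, such that $|S|$ has period 1. Let $\chi\ne0$ be a Schwartz function with compact spectrum, and let $\theta>1$. For small $\varepsilon$, the function $f(x)=S(x/\theta)\chi(\varepsilon x)$ has spectrum in $W$. Take $T=I+\theta\mathbf Z$. Letting $\varepsilon\to0$ and then $\theta\to1$, we get
$$\frac{\int_T|f|^p}{\int|f|^p}\longrightarrow\frac{\int_I|S|^p}{\int_0^1|S|^p}\qquad(p=1,2).\tag{5}$$
If $\Omega$ is an integer, then $\sin\pi Nx/\sin\pi x=\sum_{j=0}^{\Omega}e^{2\pi i(j-\Omega/2)x}$. Hence, for $p=2$, the maximum of the right side of (5) over the span of these exponentials is $\Lambda(N,\rho)$. ∎

The rest of this section proves Theorem 3. For $0<\lambda<1$ put
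$$c=\frac1{1+\lambda},\qquad r=\frac\lambda{1+\lambda},\qquad D_\lambda=\{w:|w-c|\le r\}.$$
This disc lies in the right half-plane and touches the unit circle from inside at 1. The set $\log D_\lambda$ is convex, because $F(z)=\log(c+rz)$ satisfies $\operatorname{Re}(1+zF''/F')=\operatorname{Re}\frac{c}{c+rz}>0$ on the unit disc.

The first lemma is a duality argument of the kind used by *Helson and Szegő* [9].

**Lemma 4** *Suppose that $\Phi\in H^\infty$, $|\Phi|\le1$, and $e^{2i\alpha}\Phi\in D_\lambda$ on $T$. Then $\lambda(\alpha)\le\lambda$.*

**Proof.** Let $f$ be real. Put $A=P_+(e^{i\alpha}f)$, and put $p=e^{-i\alpha}A$ on $T$. Off $T$ we have $\operatorname{Re}(\Phi A^2)\ge-|A|^2$. On $T$,
$$\operatorname{Re}(\Phi A^2)\ge c\operatorname{Re}(p^2)-r|p|^2=2c(\operatorname{Re}p)^2-|A|^2.$$
The $H^1$ function $\Phi A^2$ has integral zero, so $2c\int_T(\operatorname{Re}p)^2\le\|A\|^2$. Therefore
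$$\|A\|^2=\int_Tf\operatorname{Re}p\le\|f\|\,\|A\|/\sqrt{2c},$$
and (4) gives the result. ∎

### 2.1 Equally spaced events

Call $\phi\in H^\infty$ *admissible* if it is continuous on $\mathbf R$ and $|\phi(x)|=\omega(x)\gamma(x)$ for $|x|\ge1/2$, where:

- $\omega\ge0$ has period 1, $\log\omega$ is locally integrable, and $\omega\le\omega(1/2)$;
- $\gamma$ is even, positive, nonincreasing in $|x|$, and comparable to $x^{-2}$.

**Lemma 5** *Let $0<\lambda<1$. There are $\ell\in(0,1)$ with $\Lambda(N,\ell)\ge\lambda$ and an admissible $\phi$ such that, with $J=[-\ell/2,\ell/2]$,*
$$\sum_j|\phi(x-j)|=1\qquad(x\notin J+\mathbf Z),\tag{6}$$
$$|e^{2\pi i\Omega x}\phi(x)-c|+\sum_{j\ne0}|\phi(x-j)|=r\qquad(x\in J).\tag{7}$$

**Proof.** *Step 1: a conformal map.* We use a variant of a comb map [6], with convex obstacles in place of slits. The set $\mathcal B=-i\log D_\lambda$ is convex and symmetric about the imaginary axis. It lies in $|\operatorname{Re}\zeta|<\pi/2$ and touches the real axis from above at 0.

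Let $\zeta(z)$ map the half-strip $V=\{0<\operatorname{Re}z<1/2,\ \operatorname{Im}z>0\}$ conformally onto
$$\{0<\operatorname{Re}\zeta<\pi N,\ \operatorname{Im}\zeta>0\}\setminus\mathcal B,$$
sending $0$, $1/2$ and $\infty$ to the top of $\mathcal B$, $\pi N$ and $\infty$. Define $\ell$ by $\zeta(\ell/2)=0$.

Reflection in the vertical sides extends $\zeta$ to the upper half-plane, with $\zeta(z+1)=\zeta(z)+2\pi N$. We regard functions of period 1 as functions of $e^{2\pi iz}$ in the unit disc. Then $e^{i\zeta/N}$ is univalent and vanishes at the center, so $\zeta-2\pi Nz$ is analytic there. By reflection, $\zeta$ is also analytic, with $\zeta'\ne0$, at all real points other than $\pm\ell/2+\mathbf Z$.

Put $b=e^{i\zeta}$. On the *gap* $(\ell/2,1-\ell/2)$, the function $\zeta$ is real and increasing. As $x$ crosses $J$, the point $b(x)$ goes once clockwise around $\partial D_\lambda$, starting at 1. On the left half of $J$ we have $\operatorname{Im}b<0$.

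To describe the endpoints, put $m=-\pi\lambda\cot(\zeta/2)$. Then
$$\operatorname{Im}m=\pi\lambda\,\frac{1-|b|^2}{|1-b|^2}.$$
Near $\ell/2$ this equals $\pi$ on $J$, equals 0 on the gap, and lies strictly between these values in $V$. Also $\operatorname{Re}m\to-\infty$ at $\ell/2$. By reflection, $e^m$ has a simple zero there. So
$$m(z)=\log(z-\ell/2)+\text{an analytic function}\qquad\text{near }\ell/2.\tag{8}$$

*Step 2: a sum of translates.* Define
$$\sigma=\sin^2\pi z-\sin^2\frac{\pi\ell}2,\qquad\Gamma=\frac1{\sigma\zeta'},\qquad E=\frac b\Gamma=-i\sigma b',\qquad X=\sigma m'=\frac{\pi\lambda}{2\Gamma\sin^2(\zeta/2)}.$$
By (8), $X$ is analytic and nonzero at $\ell/2$, and $|\Gamma|$ is comparable to $\log^2|z-\ell/2|$ near that point. The behavior at $-\ell/2$ is symmetric. Hence $\Gamma$ belongs to $H^2$ of the disc. Its only zero is a simple one at the center, and it is positive on the gap. The function $e^{-2\pi i\Omega z}E$ is periodic, bounded, and free of zeros in the disc.

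Inside $J$ we have $\sigma<0$, and $b'$ is a positive multiple of $-i(b-c)$. Thus
$$b=c+rE/|E|\qquad\text{inside }J.\tag{9}$$
It follows that $\operatorname{Im}\Gamma$ has the sign of $-\operatorname{Im}b$ on $J$. So it is positive on the left half of $J$, and by symmetry it is odd. Therefore $\eta_0(x)=\int_{-\ell/2}^x\operatorname{Im}\Gamma$ is even and nonnegative on $J$, and it vanishes at both ends. Put
$$\gamma(z)=\frac1\pi\int_J\frac{\operatorname{Im}\Gamma(t)}{t-z}\,dt=\frac1\pi\int_J\frac{\eta_0(t)}{(t-z)^2}\,dt.$$
On $\mathbf R\setminus J$ this function is even. On $(\ell/2,\infty)$ it is positive, decreasing and convex, and it is comparable to $x^{-2}$ at infinity. Moreover,
$$\Gamma(z)=\sum_j\gamma(z-j).\tag{10}$$
Indeed, both sides belong to $H^2$ of the disc, vanish at the center, and have the same imaginary part on the boundary.

*Step 3: the size of $E$.* Put $\omega=|E|$ on $\mathbf R$. On the gap $\omega=1/\Gamma$, and by (10), $\Gamma$ is convex there and symmetric about $1/2$. So $\omega\le\omega(1/2)$ on the gap. We claim that
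$$\omega\le r^2\omega(1/2)\qquad\text{on }J.\tag{11}$$

Let $x_1\in(\ell/2,1/2)$ satisfy $\zeta(x_1)=\pi$, and let $V_1=\{z\in V:\operatorname{Re}\zeta<\pi\}$. The function $X$ is continuous on $\overline{V_1}$, and it tends to 0 at infinity because $N>1$. It is real on the imaginary axis. On $[0,x_1]$ it is real and nonzero, and it is positive at $x_1$, so it is positive throughout.

The remaining side of $V_1$ is the curve $\operatorname{Re}\zeta=\pi$, where $\sin^2(\zeta/2)>0$. In $V$ we have $\operatorname{Im}\Gamma\le0$, since $\operatorname{Im}\Gamma$ is the Poisson integral of an odd periodic function that is nonpositive on $(0,1/2)$. Hence $\operatorname{Im}X\ge0$ on this curve.

By the maximum principle, $\operatorname{Im}X\ge0$ in $V_1$. By the Cauchy–Riemann equations, $X$ is nondecreasing on $[0,x_1]$. On that interval
$$\omega=\frac{X\,|1-b|^2}{2\pi\lambda}.$$
Since $|1-b|\le2r$ on $J$ and $b(x_1)=-1$, we get $\omega\le r^2\omega(x_1)$ on $J$. This proves (11).

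*Step 4: the function $\phi$.* Put $\phi=e^{-2\pi i\Omega z}E\gamma$. By (10),
$$E\gamma=b-E\sum_{j\ne0}\gamma(z-j),\tag{12}$$
so $\phi$ is bounded and continuous near $J$ as well as elsewhere. It is admissible by Steps 2 and 3, and (6) follows from (10).

On $J$ put $\Sigma(x)=\sum_{j\ne0}|\phi(x-j)|=\omega(x)\sum_{j\ne0}\gamma(x-j)$. The last sum is even and convex on $[-1/2,1/2]$, so it is at most $\Gamma(1/2)=1/\omega(1/2)$. By (11), $\Sigma\le r^2<r$. Now (9) and (12) give $E\gamma-c=(r-\Sigma)E/|E|$, which proves (7).

*Step 5: the eigenvalue.* Put $u=(e^{-2\pi i\Omega z}E)^{-1/2}$ and $u_*=\Gamma/u$. Both belong to $H^2$ of the disc, and $u_*$ vanishes at the center. So $g=u-\overline{u_*}$ satisfies $\Pi g=u$.

On the gap $|u|^2=\Gamma$, so $g=0$ there. On $J$ put $p=e^{-i\pi\Omega x}u$, so that $p^2=1/E$. By (9),
$$u_*=e^{-i\pi\Omega x}bp=e^{-i\pi\Omega x}(cp+r\bar p).$$
Thus $g=ie^{i\pi\Omega x}f$, where $f=2c\operatorname{Im}p$ is real. Consequently
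$$0<\|u\|^2=\operatorname{Re}\int_Ju\bar g=\int_Jf\operatorname{Im}p=\tfrac12(1+\lambda)\|f\|^2.$$
Formula (2), with $J$ in place of $I$, gives $\Lambda(N,\ell)\ge\lambda$. ∎

### 2.2 Arbitrary arrival times

By adding centers if necessary, we may suppose that $(t_k)$ is indexed by $\mathbf Z$, with $t_{k+1}-t_k\ge1$. Call $[t_k-1/2,t_k+1/2]$ the $k$th *cell*. Define a map that collapses the space between cells:
$$\tau(x)=\begin{cases}x-t_k+k&\text{on cell }k,\\ k+1/2&\text{between cells }k\text{ and }k+1.\end{cases}$$
The next lemma is the point at which separation is used.

**Lemma 6** *Let $\phi$ be admissible. There are $\phi_k\in H^\infty$ with $|\phi_k(x)|=|\phi(\tau(x)-k)|$ a.e., such that*
$$\phi_k(x)=e^{-i\epsilon_k(x)}\phi(x-t_k)\qquad(|x-t_k|<1/2),$$
*where $\epsilon_k$ is real-analytic and nondecreasing. If $\phi$ is outer, so is $\phi_k$.*

**Proof.** By translation we may take $k=0$ and $t_0=0$. Put $d(t)=\log|\phi(\tau(t))|-\log|\phi(t)|$, which vanishes on $[-1/2,1/2]$. Put $L=\log(\omega(1/2)/\omega)\ge0$. For $|t|>1/2$,
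$$d(t)=\log\frac{\gamma(\tau(t))}{\gamma(t)}+L(t)-L(\tau(t)).\tag{13}$$
Each term is integrable against $dt/(1+t^2)$.

Let $\phi_0$ be $\phi$ times the outer function with modulus $e^d$. It lies in the Smirnov class and has bounded boundary values, so it is in $H^\infty$. For $|x|<1/2$ the outer factor equals $e^{-i\epsilon_0(x)}$, where
$$\epsilon_0'(x)=\frac1\pi\int_{|t|>1/2}\frac{d(t)}{(t-x)^2}\,dt.$$

The first term of (13) is nonnegative, because $1/2\le|\tau(t)|\le|t|$. The function $L\circ\tau$ vanishes between cells. So the other two terms contribute
$$\frac1\pi\sum_{j\ne0}\int_{-1/2}^{1/2}L(y)\left[\frac1{(j+y-x)^2}-\frac1{(t_j+y-x)^2}\right]dy.$$
This is nonnegative, because $t_j$ has the sign of $j$ and $|t_j|\ge|j|$. ∎

Put $\lambda^*(\alpha)=\max_\beta\lambda(\alpha+\beta)$, where $\beta$ ranges over functions equal to a constant $\beta_k$ on each $T_k$. By (4), $\lambda(\alpha)$ and $\lambda^*(\alpha)$ are continuous in the uniform norm of $\alpha$. The maximum exists by periodicity in the $\beta_k$.

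**Proof of Theorem 3.** Fix $\lambda$ with $\Lambda(N,\rho)<\lambda<1$, and apply Lemma 5. Since $\Lambda(N,\ell)\ge\lambda$, we have $\ell>\rho$, so $I\subset J$. Apply Lemma 6, and define
$$\alpha_1(x)=\pi\Omega(x-t_k)+\epsilon_k(x)/2\qquad(x\in T_k).$$

Given $\beta$, put $\Phi=\sum_ke^{-2i\beta_k}\phi_k$, summing over the events of $T$. By (6) and (7), $|\Phi|\le1$. By (7), $e^{2i(\alpha_1+\beta)}\Phi\in D_\lambda$ on $T$. Lemma 4 therefore gives $\lambda^*(\alpha_1)\le\lambda$.

Now $0\le\alpha'\le\pi\Omega\le\alpha_1'$. The following lemma gives $\lambda(\alpha)\le\lambda$, and we let $\lambda$ decrease to $\Lambda(N,\rho)$. ∎

**Lemma 7** *If $\alpha_0,\alpha_1$ are phases with $0\le\alpha_0'\le\alpha_1'$ on $T$, then $\lambda^*(\alpha_0)\le\lambda^*(\alpha_1)$.*

**Proof.** *Step 1: the first variation.* By continuity we may add $\varepsilon x$ to both phases and assume $\alpha_0'>0$. Put $\alpha_t=(1-t)\alpha_0+t\alpha_1$. It suffices to show that the continuous function $t\mapsto\lambda^*(\alpha_t)$ has a nonnegative lower right derivative at each $t\in[0,1)$.

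Fix $t$, and choose $\alpha=\alpha_t+\beta$ with $\lambda(\alpha)=\lambda^*(\alpha_t)$. Call this number $\lambda$. It is positive, since the kernel in (3) is positive on the diagonal. Let $f$ be a real unit eigenfunction for $\lambda$. Like the kernel, $f$ is analytic near $T$.

Put $g=e^{i\alpha}f$, extended by zero, and
$$A=P_+g,\qquad A_*=P_+\bar g=\bar g-\bar A,\qquad G=-AA_*.$$
The functions $A$ and $A_*$ lie in $H^2\cap H^4$, so $G\in H^2$. They continue analytically across the interior of $T$. Neither vanishes identically, since $g$ has compact support. In particular $\lambda<1$. Let $c,r$ correspond to this $\lambda$.

On $T$ put $p=e^{-i\alpha}A$. The eigenvalue equation reads $f=c(p+\bar p)$. We have $\operatorname{Im}G=-f\operatorname{Im}p$ on $T$, and $G=|A|^2$ off $T$. Put $\eta(x)=\int_{-\infty}^x\operatorname{Im}G$. For any phase $\kappa$, (4) gives
$$\frac d{dh}Q_{\alpha+h\kappa}(f)\Big|_{h=0}=4\int_T\kappa f\operatorname{Im}p=-4\int_T\kappa\eta'.$$

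Since $\beta$ is optimal, this derivative is zero for $\kappa=1_{T_k}$. Hence $\eta$ vanishes off the interior of $T$. For $\kappa=\alpha_1-\alpha_0$ the derivative is then $4\int\kappa'\eta$. So it remains to prove that $\eta\ge0$.

*Step 2: two pointwise inequalities.* Let $B$ be the Blaschke factor with a zero at a point $z$ of the upper half-plane. Then $\|P_+(\bar Bg)\|^2=\|A\|^2-4\pi\operatorname{Im}z\,|A(z)|^2$, and similarly for $\bar g$. By (3),
$$\lambda\ge Q_\alpha(\bar Bf)=\lambda-4\pi\operatorname{Im}z\,\bigl(|A(z)|^2-|A_*(z)|^2\bigr).$$
Thus $\Phi=A_*/A$ is analytic and bounded by 1. On $T$,
$$w:=e^{2i\alpha}\Phi=\frac{f-\bar p}p=c-r\frac{\bar p}p\in\partial D_\lambda,\qquad G=-wp^2=\frac{|p|^2}r\,w\,\overline{(w-c)}.$$

Write $\log w=-v+i\vartheta$ on $T$, and set $v=\vartheta=0$ elsewhere. These functions are bounded, they are analytic inside $T$, and $v\ge0$. The convex set $\log D_\lambda$ contains 0, and its outward normal at $\log w$ has direction $(w-c)/w$. Hence $\operatorname{Re}(G\log w)\ge0$, that is,
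$$v\operatorname{Re}G+\vartheta\eta'\le0\qquad\text{on }T.\tag{14}$$

Next, $\Phi e^{v+i\tilde v}$ belongs to the unit ball of $H^\infty$. Inside $T$ it is analytic and unimodular, so its argument is nondecreasing there. This gives
$$2\alpha'\le(\vartheta+\tilde v)'\qquad\text{inside }T.\tag{15}$$

*Step 3: positivity.* For $\psi$ with $\psi,\psi'\in L_2$, let $\mathcal D\psi=\widetilde{\psi'}$. This operator has Fourier multiplier $|\xi|$. It is the $L_2$ limit of $(\psi-\mathcal P_y*\psi)/y$ as $y\downarrow0$, where $\mathcal P_y$ is the Poisson kernel. Consequently,
$$\psi\ge0\quad\text{implies}\quad\mathcal D\psi\le0\ \text{ a.e. on }\{\psi=0\}.\tag{16}$$
Since $G\in H^2$ and $\operatorname{Im}G=\eta'$, we have $\operatorname{Re}G=-\mathcal D\eta$.

Let $\eta^+=\max(\eta,0)$ and $\psi=\eta^+-\eta$. Multiply (15) by $\psi$ and integrate by parts on each $T_k$. At an endpoint $x_0$ we have $\psi=O(|x-x_0|^{1/2})$, while $\vartheta+\tilde v\in L_2$. So the boundary terms tend to zero along a suitable sequence. We obtain
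$$2\int\psi\alpha'\le-\int\psi'(\vartheta+\tilde v)=\int_T\bigl(-\vartheta\psi'+v\,\mathcal D\psi\bigr).$$

On $\{\eta\ge0\}$ we have $\psi'=0$ a.e., and the integrand is nonpositive by (16). On $\{\eta<0\}$ the integrand equals
$$\vartheta\eta'+v\operatorname{Re}G+v\,\mathcal D\eta^+,$$
which is nonpositive by (14) and (16). Since $\alpha'>0$, it follows that $\psi=0$. So $\eta\ge0$. ∎

## 3 Concentration in $L_1$ Norm

In $L_1$ the critical level of concentration is one half. If every nonzero bandlimited function has less than half of its norm on $T$, then signals supported on $T$ can be recovered without knowing $T$.

**Theorem 8** *If $T$ is an $(a,\delta)$-train and*
$$(\Omega+2/\delta)\,a<1,\tag{17}$$
*then $\int_T|f|<\frac12\|f\|_1$ for every nonzero $f\in B_1(\pi\Omega)$. If $\Omega\delta$ is an integer and $(\Omega+2/\delta)a>1$, then $\int_T|f|>\frac12\|f\|_1$ for some such $f$ and some $(a,\delta)$-train $T$.*

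The first variation and the extremal example used below appear, for sets of prescribed measure on the circle, in *Malykhin and Ryutin* [13] and *Areshidze* [2]. The new ingredient is Lemma 9.

**Proof.** It is enough to prove $\int_T|f|\le\frac12\|f\|_1$. Applying this to slightly longer events then gives strict inequality.

Suppose that it fails. We may assume that $T$ has finitely many events, say $K$. By averaging over the functions $\operatorname{Re}(e^{i\theta}f)$, we may assume that $f$ is real.

Periodize $f$ with period $P=2(n+1)/\Omega$. Since $\hat f$ vanishes at $\pm\pi\Omega$, the result is a trigonometric polynomial of degree at most $n$. Its norm over a period is at most $\|f\|_1$, and it tends to $f$ in $L_1(T)$ as $n\to\infty$. Fix $n$ so large that more than half of its norm lies on $T$ and the centers are 1-separated modulo $P$.

Now shorten all the events equally about their centers. The largest concentration among real polynomials of degree at most $n$ varies continuously and tends to 0. So we may decrease $\rho$ until this largest concentration equals $1/2$. Condition (17) still holds. Let $f$ now denote an extremal polynomial.

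This $f$ minimizes $\int_0^P(1-2\cdot1_T)|f|$, and it has finitely many zeros. By the first variation,
$$h=(1-2\cdot1_T)\operatorname{sgn}f$$
is orthogonal to all trigonometric polynomials of degree at most $n$.

Call an event *good* if $h$ jumps at both of its endpoints, and let $K'$ be the number of good events. In every other event, an endpoint cancels one of the at most $2n$ sign changes of $f$. So the number $2d$ of jumps of $h$ satisfies
$$2d\le2n+2K-2(K-K')=2n+2K'.$$

Use the variable $w=e^{2\pi iz/P}$. Let $m$ be analytic in the disc, with $m(0)=0$ and with $\operatorname{Im}m$ the Poisson integral of $\pi h/2$. Orthogonality gives $m=O(w^{n+1})$. The function $e^m$ is rational, with simple zeros and poles alternating at the jumps of $h$. It has positive real part in the disc and is imaginary on the circle. Hence
$$b=\frac{e^m-1}{e^m+1}$$
is a Blaschke product of degree $d$, equal to $\pm1$ at the jumps. We can write $b=w^{n+1}B=e^{i\pi\Omega z}B$, where $B$ is a Blaschke product with $\deg B\le K'-1$. In particular $K'\ge1$.

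Across a good event, $\arg b$ increases by at least $\pi$. By (17), $\arg B$ increases by at least $\pi-\pi\Omega\rho>2\pi\rho$. Also $\rho<1/2$. This contradicts Lemma 9 below, applied to the good events.

For sharpness, let $\Omega$ be an integer, put $\rho_0=1/(\Omega+2)$, and let
$$S(x)=\frac{\cos\pi(\Omega+2)x}{\sin^2\pi x-\sin^2(\pi\rho_0/2)}.$$
Every zero of the denominator is a zero of the numerator. So $S$ is a trigonometric sum with frequencies in $W$, and $|S|$ has period 1. It is orthogonal on $[0,2]$ to $\operatorname{sgn}\cos\pi(\Omega+2)x$. This says that exactly half of its norm over a period lies on $[-\rho_0/2,\rho_0/2]$. If $\rho>\rho_0$, then (5) gives the required example. ∎

**Lemma 9** *Let $0<\rho<1/2$, and let $t_1,\dots,t_K$ be 1-separated modulo $P\ge1$. Let $B$ be a finite Blaschke product in $e^{2\pi iz/P}$ whose argument increases by more than $2\pi\rho$ on each $T_k=t_k+I$. Then $\deg B\ge K$.*

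**Proof.** Consider the entire function
$$F(z)=\frac{\rho}{\pi\sin\pi\rho}\cdot\frac{\sin^2\pi z-\sin^2(\pi\rho/2)}{z^2-\rho^2/4}.$$
The partial fraction expansion of the cotangent gives $\sum_jF(x-j)=1$. Off $I+\mathbf Z$, all the terms are positive. On $I$, the terms with $j\ne0$ are nonpositive, and they vanish at the endpoints.

The function $\phi=e^{2\pi iz}F$ is bounded and outer. It is admissible, because $|\sin^2\pi x-\sin^2(\pi\rho/2)|$ is largest at $x=1/2$ when $\rho<1/2$.

Order the centers, extend them by $t_{k+K}=t_k+P$, and apply Lemma 6. The construction gives $\phi_{k+K}(z)=\phi_k(z-P)$. We have
$$\sum_j|\phi_j|=1\ \text{ off the events},\qquad|\phi_k|=1+\sum_{j\ne k}|\phi_j|\ \text{ on }T_k.\tag{18}$$
The last sum vanishes at the endpoints of $T_k$. Across $T_k$, the argument of $\phi_k$ increases by at most $2\pi\rho$.

Each $\phi_k$ is continuous on $\mathbf R$. Indeed, it is outer, its modulus is continuous, and the logarithm of its modulus is locally Lipschitz away from its zeros. Let $\xi_k=\xi_{k+K}$ be unimodular constants. The series $\Phi=\sum\xi_k\phi_k$ converges boundedly on $\mathbf R$ and uniformly on a period. So $\Phi$ belongs to the disc algebra in the variable $e^{2\pi iz/P}$.

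Put $R=\Phi\bar B$ on the circle. By (18), $|R|\le1$ off the events and $|R|\ge1$ on them. On $T_k$, the quotient $R/(\xi_k\phi_k\bar B)$ has positive real part, and it equals 1 at both endpoints. So the net change of $\arg R$ across $T_k$ is that of $\arg(\phi_k\bar B)$, which is negative. Choose each $\xi_k$ so that a continuous branch of $\arg R$ on $T_k$ starts positive and ends negative, with neither end value in $2\pi\mathbf Z$.

Let $H$ be a polynomial in $e^{2\pi iz/P}$ whose real part on the circle is
$$-\prod_{k=1}^K\sin\frac{\pi(x-t_k-\rho/2)}P\,\sin\frac{\pi(x-t_k+\rho/2)}P.$$
This is positive inside the events and negative outside them. For small $\varepsilon>0$, the curve $R_\varepsilon=Re^{\varepsilon H}$ therefore avoids the point 1.

The winding number of $R_\varepsilon$ about 1 is its net number of crossings of the ray $(1,\infty)$. There are no crossings off the events. On $T_k$ the curve stays outside the open unit disc, and its argument goes from a positive to a negative value. So each event contributes at most $-1$.

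Thus $B-\Phi e^{\varepsilon H}=B(1-R_\varepsilon)$ has winding number at most $\deg B-K$ about 0. This function is in the disc algebra, so its winding number is nonnegative. ∎

**Corollary 10** *Assume (17), and let $s\in L_1$ be supported in an unknown $(a,\delta)$-train.*

*(i) Among all $L_1$ functions whose Fourier transform agrees with $\hat s$ outside $W$, the signal $s$ is the unique one of least norm.*

*(ii) For every $f_0\in B_1(\pi\Omega)$, the unique best $L_1$ approximation to $f_0+s$ from $B_1(\pi\Omega)$ is $f_0$.*

*If $\Omega\delta$ is an integer and $(\Omega+2/\delta)a>1$, both statements fail for some such $s$.*

**Proof.** Both statements say that $\|s+f\|_1>\|s\|_1$ for all nonzero $f\in B_1(\pi\Omega)$. This follows from Theorem 8 and the inequality
$$\|s+f\|_1\ge\|s\|_1-\int_T|f|+\int_{T^c}|f|.$$
For the converse, take $f$ and $T$ from the second part of Theorem 8, and put $s=-f1_T$. ∎

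For example, suppose that events arrive at least $n$ Nyquist intervals apart, where $n$ is a positive integer. The critical duration of an event is then exactly $n/(n+2)$ Nyquist intervals.

## 4 Discrete Frequencies

The large sieve is usually stated for trigonometric polynomials. In that setting Theorem 1 takes the following form.

**Theorem 11** *Let $S(x)=\sum_{k=m+1}^{m+n}a_ke^{2\pi ikx}$. Let the points $x_j$ be $\delta$-separated modulo 1, and let $0<a<\delta\le1$. Then*
$$\sum_j\int_{x_j-a/2}^{x_j+a/2}|S|^2\le\Lambda\bigl((n-1)\delta+1,\,a/\delta\bigr)\sum|a_k|^2.\tag{19}$$
*Equality is attained by a nonzero $S$ when $1/\delta$ is an integer dividing $n-1$ and the $x_j$ are all the multiples of $\delta$.*

**Proof.** Let $\chi\ne0$ be a Schwartz function with spectrum in $[-\pi,\pi]$. After a modulation, $S(x)\chi(\varepsilon x)$ lies in $B_2(\pi(n-1+\varepsilon))$. Apply Theorem 1 to the train with centers $x_j+\mathbf Z$, and let $\varepsilon\to0$.

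For equality, take $S(x)=e^{2\pi i(m+1)x}S_0(x/\delta)$. Here $S_0$ is the polynomial in $e^{2\pi ix}$ of degree at most $(n-1)\delta$ that is most concentrated on $|x|\le a/(2\delta)$. ∎

Since $\Lambda(N,\rho)\sim N\rho$ as $\rho\to0$, dividing (19) by $a$ and letting $a\to0$ gives Selberg's inequality (see *Montgomery* [14]),
$$\sum|S(x_j)|^2\le(n-1+\delta^{-1})\sum|a_k|^2.$$

Similarly, take $\alpha$ and $f$ constant on each event in Theorem 3, and let $\Omega\to0$ and $a\to0$. This gives the Hilbert inequality of *Montgomery and Vaughan* [15], with its sharp constant $\pi/\delta$. For that limiting case, a comparison with equal spacing was obtained by other means by *Preissmann and Lévêque* [16].

## 5 Improvements

### 5.1 General sets of the same density

Our theorems concern trains and their subsets. We have not proved them for every measurable set with $\sup_t|T\cap[t,t+\delta]|\le a$, which is the class considered in [4, 5]. We conjecture that Theorems 1 and 8 hold for that class when $\Omega\delta$ is an integer.

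The proof of Theorem 1 gives each component of $T$ an independent phase. This loses too much when two components nearly touch. For the same reason, we have no sharp $L_2$ bound for a union of two trains. Such a bound is what the argument of [5] needs in order to extend Corollary 2 to unknown supports.

### 5.2 Other bandwidths

For non-integer $\Omega\delta$ our inequalities hold, but we do not claim that they are sharp. By (1) and (5), the supremum of $\lambda(T,\Omega)$ over $(a,\delta)$-trains lies between
$$\Lambda(\lfloor\Omega\delta\rfloor+1,\,a/\delta)\qquad\text{and}\qquad\Lambda(\Omega\delta+1,\,a/\delta).$$
Likewise, the critical density $a/\delta$ for $L_1$ recovery lies between $1/(\Omega\delta+2)$ and $1/(\lfloor\Omega\delta\rfloor+2)$.
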